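# Learning Stochastic Shortest Path with General Function Approximation: The Star Number Determines the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path (SSP) problem when the transition probabilities are given by an unknown member of an arbitrary function class $\mathcal H$, evaluated at known features. We show that the regret is governed by one combinatorial quantity, a scale-free star number $\mathfrak s$ of $\mathcal H$. For every finite class, our algorithm attains regret $O(B\sqrt{\mathfrak sK\iota}+B\mathfrak s\iota)$ with probability $1-\delta$. Here $K$ is the number of episodes, $B$ bounds the optimal expected cost, and $\iota=\log(2|\mathcal H|/\delta)$. No logarithmic factor is hidden, and the bound involves neither the hitting time nor the minimum cost. For every class we also prove a lower bound of the same form, with $\log(1/\delta)$ in place of $\iota$. This determines the minimax regret up to absolute constants, for all $K$, whenever $\delta<\min\{1/16,1/|\mathcal H|\}$. We extend the upper bound to infinite classes and to unknown $B$. Finally, we show that when features must be learned, a factor $1/\sqrt{c_{\min}}$ in the regret is unavoidable, even with two actions and transitions of rank two.

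## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays a cost at each step until it reaches a goal state. Episodes have no preset length, and a poor policy may never finish. The model therefore isolates a basic question in reinforcement learning (RL): is a long sequence of decisions statistically harder than a single decision (Jiang & Agarwal, 2018)?

For large state spaces, Min et al. (2022) introduced linear mixture SSPs, in which $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ for known $d$-dimensional features. Their regret bounds grow polynomially in $1/c_{\min}$, the inverse of the smallest cost. They also proved an $\Omega(dB_\star\sqrt K)$ lower bound, where $B_\star$ is the largest optimal expected cost. Di et al. (2023) matched it up to logarithmic factors, so a linear mixture SSP is essentially as easy as a linear bandit.

Linearity is a stand-in for the richer models used in practice. The underlying question is:

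> *For which function classes can an agent learn to reach a goal, with regret that does not depend on the length of the path, and what is the optimal regret?*

For finite-horizon problems, eluder-type dimensions give sufficient conditions, with logarithmic dependence on the horizon (Huang et al., 2024; Wang et al., 2025). These bounds are not tight class by class. For SSPs, we know of no horizon-free guarantee beyond tabular and linear models.

We answer the question with a version of the *star number*, a quantity from active learning (Hanneke & Yang, 2015). Our contributions are the following.

- We propose **B**isection with **E**xploratory **T**rials for **S**SP (`BETS`). For every finite class $\mathcal H$ with star number $\mathfrak s$, its regret is $O(B\sqrt{\mathfrak sK\iota}+B\mathfrak s\iota)$. Costs may be zero.
- We prove a lower bound for *every* class. For $\delta<\min\{1/16,1/|\mathcal H|\}$, the minimax regret is
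$$\Theta\Big(B\sqrt{\mathfrak sK\log(1/\delta)}+B\mathfrak s\log(1/\delta)\Big)\quad\text{for all }K\ge1.$$
- We give a variant, `BETS`⁺, that needs no bound on $B_\star$. Min et al. (2022) posed this as an open question in the linear case.
- We show that horizon-free regret is impossible for low-rank SSPs with unknown features.

Our results are statistical: the algorithms enumerate $\mathcal H$ and are not computationally efficient. For constant $\delta$, the leading terms of our upper and lower bounds differ by a factor $\sqrt{\log|\mathcal H|}$.

**Notation.** The symbol $C$ and the notations $O,\Omega,\Theta$ hide absolute constants only, while $\tilde O$ also hides logarithms. For distributions on a finite set, the squared Hellinger distance is
$$D(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2.$$
Every event $E$ satisfies $D(P,Q)\ge\frac12(P(E)-Q(E))^2$.

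## 2 Related Work

**Online learning in SSP.** The tabular minimax regret is $\tilde\Theta(B_\star\sqrt{|\mathcal S||\mathcal A|K})$ for large $K$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). For linear mixture SSPs, Di et al. (2023) obtain $\tilde O(dB_\star\sqrt K+d^2B_\star)$. For linear SSPs (Vial et al., 2022), Chen et al. (2022) obtain $\tilde O(d^{3.5}B_\star\sqrt K)$. We borrow three devices from this literature: cutting time according to accumulated cost, adding a terminal cost, and doubling a guess of $B_\star$.

**Horizon-free RL.** In tabular finite-horizon problems, the dependence on the horizon can be removed entirely (Zhang et al., 2022; Zhou et al., 2026). Logarithmic dependence is known for linear mixture MDPs (Zhou & Gu, 2022) and linear MDPs (Zhang et al., 2024). The upper bounds closest to ours are those of Huang et al. (2024) and Wang et al. (2025). They treat general model classes using variants of the eluder dimension (Russo & Van Roy, 2013).

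**Complexity measures.** Foster et al. (2021b) introduced a real-valued star number to study gap-dependent regret, and our definition is a scale-free relative of theirs. Li et al. (2022) compare the star number with the eluder dimension. The decision-estimation coefficient (Foster et al., 2021a; 2023) bounds the regret of episodic problems from both sides, up to an estimation term such as $\log|\mathcal H|$. It is the value of a game over entire policies, and it presumes resets and bounded payoffs. Foster et al. (2021a) also bound it through the star number in bandit problems. Our exploration step follows their principle of pairing online density estimation with a minimax choice of policy. Our new steps are to show that a *one-step* star number controls trajectories of any length, and to turn this into sharp regret bounds without resets.

## 3 Preliminaries

**Stochastic shortest path.** An SSP has finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_{\rm init}$, a kernel $\mathbb P$, and known costs $c(s,a)\in[0,1]$. The goal $g$ is absorbing and free of cost. A stationary policy is *proper* if it reaches $g$ in finite expected time from every state. We assume that one exists.

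There is then a deterministic proper policy $\pi^\star$ whose expected cost $V^\star$ is smallest among proper policies at every state, and
$$V^\star(s)=\min_a\{c(s,a)+\mathbb PV^\star(s,a)\},\qquad V^\star(g)=0.\tag{1}$$
For positive costs this is due to Bertsekas & Tsitsiklis (1991). In general, add $\varepsilon$ to all costs outside $g$ and let $\varepsilon\downarrow0$ along a sequence on which the optimal policy is constant. Let $B_\star=\max_sV^\star(s)$, and let $T_\star$ be the largest expected hitting time of $\pi^\star$.

**General function approximation.** Let $\mathcal H$ be a class of real functions on a nonempty set $\mathcal X$.

**Assumption 3.1.** There are known maps $\phi$, with values in $\mathcal X$, and $\alpha,\beta$, with real values, and an unknown $h^*\in\mathcal H$, such that
$$\mathbb P(s'|s,a)=\alpha(s'|s,a)\,h^*\big(\phi(s'|s,a)\big)+\beta(s'|s,a).$$

For linear $\mathcal H$ this is a linear mixture SSP, where $\alpha$ and $\beta$ can be absorbed into the features using one extra coordinate. Any finite family of kernels is also covered, by taking $\phi(s'|s,a)=(s,a,s')$, $\alpha=1$ and $\beta=0$.

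Write $\mathbb P_h$ for the kernel defined by $h$. We discard hypotheses that do not define a valid kernel. Define $\pi_h,V_h,B_h,T_h$ as $\pi^\star,V^\star,B_\star,T_\star$ under $\mathbb P_h$, with $B_h=\infty$ if no policy is proper.

**Definition 3.2 (Star number).** A *star* of size $m$ consists of $h_1,\dots,h_m\in\mathcal H$, $x_1,\dots,x_m\in\mathcal X$ and $y_1,\dots,y_m\in\mathbb R$ such that
$$\sum_{j\ne i}\big(h_j(x_i)-y_i\big)^2<\big(h_i(x_i)-y_i\big)^2\quad\text{for every }i.$$
The star number $\mathfrak s$ is the largest size of a star.

Thus each member of a star is an outlier somewhere. Always $1\le\mathfrak s\le|\mathcal H|$.

**Example 3.3.**

(a) *Linear classes* in dimension $d$ have $\mathfrak s\le2d+1$. Indeed, the matrix $A_{ij}=(h_j(x_i)-y_i)/(h_i(x_i)-y_i)$ has rank at most $d+1$ and $\|A\|_F^2<2m$. Hence $m^2=(\operatorname{tr}A)^2<2m(d+1)$.

(b) *Monotone families* $\{h_t\}$, where $t\mapsto h_t(x)$ is monotone for each $x$, have $\mathfrak s\le2$. The middle one of three members is never an outlier. In contrast, $N$ threshold functions have eluder dimension at least $N-1$.

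(c) For *binary classes*, the condition says that $h_i$ disagrees with all the other members at $x_i$. So $\mathfrak s$ is within one of the star number of Hanneke & Yang (2015).

**Learning objective.** Each episode starts at $s_{\rm init}$ and ends at $g$. The regret $R_K$ is the total cost of the first $K$ episodes minus $KV^\star(s_{\rm init})$. It is infinite if one of them never ends.

For $B\ge1$, the minimax regret $\mathfrak R(\mathcal H,B,K,\delta)$ is the infimum of those $r$ for which some learner ensures $\Pr(R_K>r)\le\delta$ on every SSP that satisfies Assumption 3.1 and $B_\star\le B$. As in the linear case, the worst case ranges over the state space and the features.

## 4 An Algorithm Based on Trials

Let $\mathcal H$ be finite and let $B\ge\max\{1,B_\star\}$ be known. `BETS` locates the number $V^\star(s_{\rm init})$ by bisection. It tests each guess through experiments that we call trials.

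### 4.1 Trials: Testing a Target Cost on a Budget

Let $T=\max\{T_h:B_h<\infty\}$. An $(n,v)$-*trial* starts at the current state and may span several episodes. Let $C_t$ be its cost and $k_t$ its number of arrivals at $g$ after $t$ steps. It stops at the first $t$ such that
$$k_t=n,\qquad\text{or}\qquad C_t>vk_t+4B\sqrt n,\qquad\text{or}\qquad t=\lceil36nT\rceil.$$
It is a *success* if $k_t=n$. A step costs at most $B$, so throughout the trial
$$C_t\le vk_t+5B\sqrt n.\tag{2}$$

For $f,h\in\mathcal H$, let $\mathbf P^f_h$ be the law of the trial's trajectory when $\pi_f$ is followed under $\mathbb P_h$. The algorithm keeps a distribution $\rho$ on $\mathcal H$ and predicts with the mixture $\mathbf Q^f=\sum_h\rho(h)\mathbf P_h^f$.

> **Algorithm 1** `TRIAL`$(n,v)$
>
> 1. Set $\mathcal G=\{h:\rho(h)>0,\ B_h\le B,\ V_h(s_{\rm init})\le v\}$. If $\mathcal G=\varnothing$, return *explore* without acting.
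> 2. If some $f\in\mathcal G$ has $\mathbf Q^f(\text{success})\ge1/2$, choose it and label the trial *exploit*.
> 3. Otherwise, label the trial *explore* and draw $f$ from a distribution $p$ on $\mathcal G$ that maximizes $\min_{h\in\mathcal G}\mathbb E_{f\sim p}D(\mathbf P_h^f,\mathbf Q^f)$.
> 4. Run an $(n,v)$-trial with $\pi_f$ and observe its trajectory $\tau$.
> 5. Update $\rho(h)\propto\rho(h)\mathbf P_h^f(\tau)$ and return the label.

### 4.2 Bisection: From Coarse Tests to Fine Accuracy

Many exploring trials will certify that the target $v$ is too low. Many exploiting trials will certify that it is nearly attainable. Set
$$\iota=\log(2|\mathcal H|/\delta),\qquad L=\lceil2^{18}\mathfrak s\iota\rceil,\qquad n(\Delta)=\lceil(56B/\Delta)^2\rceil.$$
Any upper bound on the star number may replace $\mathfrak s$. We have not optimized the constants.

> **Algorithm 2** `BETS`$(B,K,\delta)$
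>
> 1. Let $\rho$ be uniform and $[\underline v,\overline v]=[0,B]$. Throughout, $\Delta$ denotes $\overline v-\underline v$.
> 2. **Search phases.** While $\Delta>B\sqrt{L/K}$:
>    - Call `TRIAL`$(n(\Delta),\underline v+\Delta/2)$ a total of $2L+1$ times.
>    - If most calls return *explore*, increase $\underline v$ by $\Delta/4$. Otherwise decrease $\overline v$ by $\Delta/4$.
> 3. **Final phase.** Call `TRIAL`$(n(\Delta),\overline v)$ repeatedly.
>
> Halt as soon as episode $K$ ends.

## 5 Regret Bound of `BETS`

### 5.1 Upper Bound: Finite Classes

**Theorem 5.1.** Let $\mathcal H$ be finite, $\delta\in(0,1/2]$ and $B\ge\max\{1,B_\star\}$, and let Assumption 3.1 hold. With probability at least $1-\delta$, `BETS` completes $K$ episodes within $CT(K+L)$ steps and
$$\max_{k\le K}R_k\le CB\big(\sqrt{\mathfrak sK\iota}+\mathfrak s\iota\big).$$
The statement remains true if the costs lie in $[0,B]$.

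The proof is in Appendix B.

**Remark 5.2.** Consider a finite-horizon MDP that satisfies Assumption 3.1, with known rewards whose total lies in $[0,1]$. Take histories as states and charge $(1-\text{total reward})_+$ at the last step. This is an SSP with $B=1$. Theorem 5.1 gives regret $O(\sqrt{\mathfrak sK\iota}+\mathfrak s\iota)$, with no dependence on the horizon.

### 5.2 Upper Bound: Infinite Classes

Suppose now that a bound $T\ge T_\star$ is known. Call $h$ *admissible* if $B_h\le B$ and $T_h\le T$.

**Corollary 5.3.** Let $\mathcal N$ be a finite set of admissible hypotheses. Suppose every admissible $h$ has some $h'\in\mathcal N$ with $\max_{s,a}\|\mathbb P_h(\cdot|s,a)-\mathbb P_{h'}(\cdot|s,a)\|_1\le\varepsilon$. Run `BETS` on $\mathcal N$, so that $L=O(\mathfrak s\log(|\mathcal N|/\delta))$. With probability at least $1-\delta-C\varepsilon T(K+L)$,
$$R_K\le CB(\sqrt{LK}+L)+\varepsilon BTK.$$
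In particular, consider a linear mixture SSP whose parameter is known to have at most $r\le d$ nonzero coordinates. With $\Lambda=\log(dKT/\delta)$ and probability at least $1-2\delta$,
$$R_K=O\big(B\sqrt{rdK\Lambda}+Brd\Lambda\big).$$

For $r=d$ this recovers the rate of Di et al. (2023). No norm assumption on the features is needed.

## 6 An Algorithm without Knowledge of $B_\star$

### 6.1 The `BETS`⁺ Algorithm

Doubling $B$ directly does not work, because a small guess may exclude the true model and never be refuted. We therefore add an action that makes every guess valid.

`BETS`⁺ proceeds in levels $j=0,1,\dots$, with $B_j=2^j$ and $\delta_j=\delta/(2(j+2)^2)$. Let $\iota_j,L_j$ be $\iota,L$ computed with $\delta_j$. Let $M_j$ be the SSP with an extra action *quit*, which leads to $g$ at cost $36B_j$. Level $j$ works as follows.

1. Run a fresh copy of `BETS`$(36B_j,K,\delta_j)$ on $M_j$.
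2. When the copy quits, tell it that it paid $36B_j$ and reached $g$. Finish the real episode by repeated *rescue trials*. These are calls to `TRIAL`$(1,B_j)$ on the original SSP with $B=B_j$. They use their own distribution $\rho$, which is uniform at the start of the level.
3. After $L_j+1$ exploring rescue trials, move to level $j+1$. The new level finishes any open episode with its own rescue trials before starting its copy.

### 6.2 Regret Bound of `BETS`⁺

**Theorem 6.1.** Let $\mathcal H$ be finite, $\delta\in(0,1/2]$, and let Assumption 3.1 hold. Put $\bar B=\max\{1,B_\star\}$ and $\bar\iota=\log\big(2|\mathcal H|\log(4\bar B)/\delta\big)$. With probability at least $1-\delta$, `BETS`⁺ satisfies
$$R_K\le C\bar B\big(\sqrt{\mathfrak sK\bar\iota}+\mathfrak s\bar\iota\big).$$

The proof is in Appendix C.

## 7 Lower Bound

**Theorem 7.1.** Let $\mathcal H$ be any finite class, $B\ge1$, $K\ge1$, $\delta<1/16$ and $\ell=\log(1/\delta)$. For every learner there is a two-action SSP, satisfying Assumption 3.1 and $B_\star\le B$, on which
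$$\Pr\Big(R_K\ge\tfrac1{1000}B\big(\sqrt{\mathfrak sK\ell}+\mathfrak s\ell\big)\Big)>\delta.$$

Since $\iota\le3\ell$ when also $\delta\le1/|\mathcal H|$, Theorems 5.1 and 7.1 give our main result.

**Corollary 7.2.** For every finite class $\mathcal H$, all $B,K\ge1$ and all $\delta<\min\{1/16,1/|\mathcal H|\}$,
$$\mathfrak R(\mathcal H,B,K,\delta)=\Theta\Big(B\sqrt{\mathfrak sK\log(1/\delta)}+B\mathfrak s\log(1/\delta)\Big).$$

**Remark 7.3.** Regret bounds for general classes customarily have a leading term $B\sqrt{\dim(\mathcal H)K\log(|\mathcal H|/\delta)}$. By Corollary 7.2, the star number is, up to a constant, the smallest notion of dimension for which such a bound can hold for all $\delta$. The case $K=1$ shows that the same number determines the cost of reaching the goal once.

The next theorem concerns low-rank models with unknown features (Agarwal et al., 2020). With known features, Chen et al. (2022) achieve regret that is only logarithmic in $1/c_{\min}$.

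**Theorem 7.4.** Let $B\ge4$, $\delta<1/16$, $\ell=\log(1/\delta)$, $N\ge2000$ and $K\ge N\ell/16$. There are $N$ two-action SSPs with common costs, $c_{\min}=1/N$, $B_\star\le B$ and transition matrices of rank two, such that every learner has
$$\Pr\Big(R_K\ge\tfrac1{32}B\sqrt{K\ell/c_{\min}}\Big)>\delta$$
on one of them.

Hence no bound of the form $\operatorname{poly}(\text{rank},|\mathcal A|,\log|\mathcal H|,\log(1/c_{\min}))\,B\sqrt K$ exists. The reason is that a long episode shows the agent many states, so that two actions suffice to select any point of a large star. Both theorems are proved in Appendix D.

## 8 Overview of the Proof Technique

### 8.1 A Master Theorem

The star number is defined through single transition probabilities. The following theorem shows that it controls trajectories of any length, at the loss of an absolute constant.

**Theorem 8.1.** For every distribution $\mu$ on a finite class $\mathcal H$, there is $h_0\in\operatorname{supp}\mu$ with the following property. Fix any deterministic policy and any bounded stopping rule, and let $\mathbf P_h$ be the law of the trajectory under $\mathbb P_h$. Let $\mathbf Q$ be any law on such trajectories with $\mathbf P_h\ll\mathbf Q$ for all $h\in\operatorname{supp}\mu$. Then
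$$\mathbb E_{h\sim\mu}D(\mathbf P_h,\mathbf Q)\ge\frac{D(\mathbf P_{h_0},\mathbf Q)}{4160\,\mathfrak s}.$$

The proof, in Appendix A, first finds a hypothesis $h_0$ that is nowhere an outlier. Whenever $h_0$ deviates from a reference value, a $\mu$-random hypothesis has on average a $1/(4\mathfrak s)$ share of that squared deviation. This remains true after its deviation is *clipped* at that of $h_0$. Clipping prevents a rare hypothesis with large deviations from accounting for the whole average, and it lets the inequality pass to trajectories.

### 8.2 Proof Sketch of Theorem 5.1

**Counting exploration.** In an exploring trial, each $f\in\mathcal G$ predicts that its own policy succeeds with probability at least $3/4$. The mixture predicts less than $1/2$. By Theorem 8.1 and the minimax theorem, one random choice of policy yields Hellinger information $\Omega(1/\mathfrak s)$ under every $h\in\mathcal G$. The total information under $h^*$ is at most $\iota$. So at most $L$ trials explore while $h^*\in\mathcal G$.

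**Summing over scales.** A trial of $n\asymp B^2/\Delta^2$ episodes turns a difference $\Delta$ in value into a constant difference in success probability. By (2), its regret is $O(B^2/\Delta)$ on every trajectory. Each scale uses $O(L)$ trials. The total is therefore a geometric sum, dominated by $\Delta\asymp B\sqrt{L/K}$.

## 9 Conclusions

We determined the minimax regret of SSP at high confidence for every finite function class, up to absolute constants. It depends on the class only through its star number. Two questions remain. The first is to find the exact regret at constant confidence. The second is to identify nonlinear classes for which the optimal regret can be attained efficiently.

## Appendix A: Proof of the Master Theorem

### A.1 A Central Hypothesis

The first lemma is proved by the standard random deletion argument.

**Lemma A.1.** For every distribution $\mu$ on a finite class $\mathcal H$, there is $h_0\in\operatorname{supp}\mu$ such that, for all $x\in\mathcal X$ and $y\in\mathbb R$,
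$$\mathbb E_{h\sim\mu}\min\big\{(h(x)-y)^2,(h_0(x)-y)^2\big\}\ge\frac{(h_0(x)-y)^2}{4\mathfrak s}.$$

*Proof.* Otherwise every $f\in\operatorname{supp}\mu$ has a pair $(x_f,y_f)$ with $f(x_f)\ne y_f$ such that
$$u_f(h)=\min\Big\{1,\frac{(h(x_f)-y_f)^2}{(f(x_f)-y_f)^2}\Big\}$$
has $\mu$-mean below $1/(4\mathfrak s)$.

Draw $h_1,\dots,h_{2\mathfrak s}$ independently from $\mu$. Call $i$ good if $\sum_{j\ne i}u_{h_i}(h_j)<1$. By Markov's inequality, each index is good with probability above $1/2$. So some draw has more than $\mathfrak s$ good indices. For a good index, no term of the sum is clipped. The good indices therefore form a star of size above $\mathfrak s$, a contradiction. ∎

**Lemma A.2.** Let $h_0$ be as in Lemma A.1. Fix $(s,a)$ and a distribution $R$ on $\mathcal S$, and put $e(h)=D(\mathbb P_h(\cdot|s,a),R)$. Then
$$\mathbb E_{h\sim\mu}\min\{e(h),e(h_0)\}\ge\frac{e(h_0)}{32\mathfrak s}.$$

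*Proof.* Fix $s'$ and write
$$r=R(s'),\quad p_h=\mathbb P_h(s'|s,a),\quad u_h=|p_h-r|,\quad z_h=(\sqrt{p_h}-\sqrt r)^2.$$
Let $\psi(u)=u^2/(r+u)$, with $\psi(0)=0$. This function is increasing. Since $(r+u_h)/2\le(\sqrt{p_h}+\sqrt r)^2\le4(r+u_h)$, we have
$$\psi(u_h)/4\le z_h\le2\psi(u_h).$$

By Assumption 3.1, $u_h$ is either constant in $h$ or of the form $|\alpha|\,|h(x)-y|$. In both cases, $\mathbb E_\mu\min\{u_h^2,u_{h_0}^2\}\ge u_{h_0}^2/(4\mathfrak s)$. If $u_{h_0}>0$, it follows that
$$\mathbb E_\mu\min\{z_h,z_{h_0}\}\ge\frac{\mathbb E_\mu\min\{u_h^2,u_{h_0}^2\}}{4(r+u_{h_0})}\ge\frac{\psi(u_{h_0})}{16\mathfrak s}\ge\frac{z_{h_0}}{32\mathfrak s}.$$
If $u_{h_0}=0$, the resulting inequality is trivial. Sum over $s'$, and use that a minimum of sums is at least the sum of the minima. ∎

### A.2 Hellinger Distance along a Trajectory

The next lemma belongs to the classical theory of Hellinger processes (Jacod & Shiryaev, 2003). See also Jayram (2009) for a length-free chain rule. We prove the form we need.

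**Lemma A.3.** Let $P\ll Q$ be laws of a sequence of $m$ symbols from a finite set, with conditional laws $p_t,q_t$ given the past. Put $e_t=D(p_t,q_t)$ and $A=\sum_{t\le m}e_t$. Then
$$\tfrac1{10}\,\mathbb E_Q\min\{1,A\}\le D(P,Q)\le13\,\mathbb E_Q\min\{1,A\}.$$

*Proof.* All expectations are under $Q$. Let $Z_t$ be the square root of the likelihood ratio of the first $t$ symbols. Then $Z_t^2$ is a martingale of mean one, $e_t$ is predictable, and
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=Z_{t-1}(1-e_t).$$
Hence $(Z_t-1)^2$ is a submartingale. For every stopping time $\sigma\le m$,
$$D_\sigma:=1-\mathbb EZ_\sigma=\mathbb E\sum_{t\le\sigma}Z_{t-1}e_t=\tfrac12\mathbb E(Z_\sigma-1)^2\le D_m=D(P,Q).\tag{3}$$

*Lower bound.* Stop when $Z_t$ first falls below $1/2$. By (3), this happens with probability at most $8D_m$. If it does not happen, then $A\le2\sum_tZ_{t-1}e_t$. So $\mathbb E\min\{1,A\}\le8D_m+2D_m$.

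*Upper bound.* Let $A_t=e_1+\dots+e_t$, and let $\sigma$ be the largest $t\le m$ with $A_t\le1/4$. It is a stopping time because $A_t$ is predictable. Use the inequality $z\le\frac54+(z-1)^2$ in (3), followed by the submartingale property:
$$D_\sigma\le\tfrac54\mathbb EA_\sigma+\mathbb E\big[A_\sigma(Z_\sigma-1)^2\big]\le\tfrac54\mathbb EA_\sigma+\tfrac12D_\sigma.$$
Thus $D_\sigma\le\frac52\mathbb E\min\{1,A\}$. The same inequality for $z$ gives
$$D_m-D_\sigma\le\mathbb E\big[Z_\sigma\mathbf 1\{\sigma<m\}\big]\le\tfrac54Q(A>1/4)+2D_\sigma.$$
Finally, $Q(A>1/4)\le4\mathbb E\min\{1,A\}$. Therefore $D_m\le(5+\frac{15}2)\mathbb E\min\{1,A\}$. ∎

### A.3 Proof of Theorem 8.1

Take $h_0$ from Lemma A.1, and pad stopped trajectories with a dummy symbol. Fix a trajectory of positive $\mathbf Q$-probability. Let $e_t(h)$ be the squared Hellinger distance between $\mathbb P_h(\cdot|s_t,a_t)$ and the conditional law of the next state under $\mathbf Q$, with $e_t(h)=0$ after stopping. Put
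$$A(h)=\sum_te_t(h),\qquad\tilde A(h)=\sum_t\min\{e_t(h),e_t(h_0)\}.$$

Since $\tilde A(h)\le\min\{A(h),A(h_0)\}$, we have $\min\{1,A(h)\}\ge\tilde A(h)/\max\{1,A(h_0)\}$. Applying Lemma A.2 at each step gives
$$\mathbb E_\mu\min\{1,A(h)\}\ge\frac{A(h_0)}{32\mathfrak s\max\{1,A(h_0)\}}=\frac{\min\{1,A(h_0)\}}{32\mathfrak s}.$$
Take expectations under $\mathbf Q$ and apply Lemma A.3 on both sides. The resulting constant is $10\cdot32\cdot13=4160$. ∎

## Appendix B: Proof of the Upper Bounds

In this appendix, costs lie in $[0,B]$ and $v^\star=V^\star(s_{\rm init})$.

### B.1 What a Trial Tests

**Lemma B.1.** Consider an $(n,v)$-trial with $0\le v\le B$, started at any state other than $g$.

(a) If $B_h\le B$ and $V_h(s_{\rm init})\le v$, then $\mathbf P^h_h(\text{success})\ge3/4$.

(b) If $B_\star\le B$ and some policy succeeds with true probability at least $1/4$, then $v^\star\le v+14B/\sqrt n$.

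*Proof.* (a) Run $\pi_h$ under $\mathbb P_h$ until the $n$-th arrival at $g$. The episode costs $X_1,\dots,X_n$ are independent, with $\mathbb EX_1\le B$ and $\mathbb EX_i\le v$ for $i\ge2$. For each episode,
$$\mathbb EX_i^2\le2\,\mathbb E\sum_tc_t\sum_{u\ge t}c_u=2\,\mathbb E\sum_tc_tV_h(s_t)\le2B^2.$$
If the cost budget is exceeded in episode $k$, then $\sum_{i\le k}(X_i-\mathbb EX_i)>3B\sqrt n$. By Kolmogorov's inequality, this happens for some $k\le n$ with probability at most $2/9$. By Markov's inequality, the time limit is exceeded with probability at most $1/36$. These two probabilities sum to $1/4$.

(b) Let $s_t'$ be the state reached at step $t$, before any restart. Define the stopped martingale
$$W=\sum_t\big(V^\star(s_t')-\mathbb PV^\star(s_t,a_t)\big).$$
By (1), $V^\star(s_t)^2-(\mathbb PV^\star(s_t,a_t))^2\le2Bc_t$. Also $V^\star(s_t')\le V^\star(s_{t+1})$. Telescoping and (2) give
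$$\mathbb EW^2\le\mathbb E\sum_t\big(V^\star(s_t')^2-V^\star(s_t)^2+2Bc_t\big)\le B^2+2B(nB+5B\sqrt n)\le13nB^2.$$

On success, summing the inequality $c_t\ge V^\star(s_t)-\mathbb PV^\star(s_t,a_t)$ shows that the cost is at least $nv^\star-B+W$. By (2), success therefore implies $W\le n(v-v^\star)+6B\sqrt n$.

If $v^\star>v+14B/\sqrt n$, success forces $W\le-8B\sqrt n$. This has probability at most $13/64<1/4$. ∎

### B.2 Counting Trials

Call an exploiting trial *reliable* if its true success probability is at least $1/4$, and *unreliable* otherwise. The next lemma does not assume $B_\star\le B$.

**Lemma B.2.** Consider an adaptive sequence of calls to `TRIAL` with $0\le v\le B$, starting from uniform $\rho$. Fix an index $i_0$. With probability at least $1-\delta$, all of the following hold.

(a) At most $L$ trials explore while $h^*\in\mathcal G$.

(b) At most $L$ trials are unreliable.

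(c) For every $i\ge i_0$, the number of reliable trials among $i_0,\dots,i$ is at most $6S+6\iota$, where $S$ is the number of successes among $i_0,\dots,i$.

*Proof.* Let $I_i=\mathbb E_fD(\mathbf P^f_{h^*},\mathbf Q^f)$, where the expectation is over the choice of $f$ in trial $i$. Put $I_i=0$ if the trial does not act.

We first use the standard martingale argument for mixture estimators. Almost surely $\rho(h^*)$ stays positive. Trial $i$ multiplies $\rho(h^*)^{-1/2}$ by $(\mathbf Q^f(\tau)/\mathbf P^f_{h^*}(\tau))^{1/2}$. This factor has conditional mean $1-I_i\le e^{-I_i}$. So $\rho(h^*)^{-1/2}\exp(\sum_iI_i)$ is a nonnegative supermartingale that starts at no more than $\sqrt{|\mathcal H|}$. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_iI_i\le\iota.\tag{4}$$

(a) In an exploring trial, Lemma B.1(a) gives $D(\mathbf P^f_f,\mathbf Q^f)\ge1/32$ for all $f\in\mathcal G$. Moreover, $\mathbf P^f_h\ll\mathbf Q^f$ for $h\in\mathcal G$, because $\rho(h)>0$. Given any distribution $\mu$ on $\mathcal G$, apply Theorem 8.1 with the policy of $f=h_0$:
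$$\max_{f\in\mathcal G}\mathbb E_{h\sim\mu}D(\mathbf P^f_h,\mathbf Q^f)\ge\frac1{32\cdot4160\,\mathfrak s}\ge\frac{2^{-18}}{\mathfrak s}.$$
By von Neumann's minimax theorem, the value of the game in Line 3 of Algorithm 1 is at least $2^{-18}/\mathfrak s$. Hence $I_i\ge2^{-18}/\mathfrak s$ whenever $h^*\in\mathcal G$. Now (a) follows from (4).

(b) An unreliable trial has $I_i\ge1/32$. By (4), there are at most $32\iota\le L$ of them.

(c) The success indicator $Y$ of a reliable trial satisfies
$$\mathbb E[e^{-Y}\mid\text{past}]\le1-\tfrac14(1-e^{-1})\le e^{-1/6}.$$
So the product of the factors $e^{1/6-Y}$, over reliable trials from $i_0$ on, is a supermartingale. With probability at least $1-\delta/2$ it never exceeds $2/\delta$. This gives (c). ∎

### B.3 Proof of Theorem 5.1

For the analysis, let the algorithm continue after episode $K$. Work on the event of Lemma B.2, with $i_0$ the first trial of the final phase. This index is deterministic.

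**The interval contains $v^\star$.** This is true initially. Consider a search phase with midpoint $v$.

If more than $L$ of its trials explore, then $h^*\notin\mathcal G$ by Lemma B.2(a). This means $v^\star>v$.

Otherwise, more than $L$ of its trials exploit, and one of them is reliable by Lemma B.2(b). Lemma B.1(b) then gives $v^\star\le v+\Delta/4$.

In both cases the updated interval contains $v^\star$.

**Cost of one trial.** Every trial has $v-v^\star\le\Delta\le B$ and $n\le(57B/\Delta)^2$. By (2), at every time during the trial,
$$C_t-k_tv^\star\le n\Delta+5B\sqrt n\le3600B^2/\Delta.\tag{5}$$
The length of the trial is $O(TB^2/\Delta^2)$.

**Search phases.** Each phase has $2L+1$ trials. The widths decrease geometrically and exceed $B\sqrt{L/K}$. So the bounds (5) sum to $O(B\sqrt{LK})$, and the lengths sum to $O(TK)$.

**Final phase.** Here $h^*\in\mathcal G$, $K/n\le L$ and $B/\Delta\le2\max\{1,\sqrt{K/L}\}$. At most $K/n$ trials succeed before episode $K$ ends. By Lemma B.2, the number of trials completed before that time is at most
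$$L+L+6K/n+6\iota\le9L.$$
So episode $K$ ends within $9L+1$ trials. Their bounds (5) sum to $O(BL+B\sqrt{LK})$, and their lengths sum to $O(T(K+L))$.

For each $k\le K$, the regret $R_k$ is the sum of the left sides of (5) over the trials up to the end of episode $k$, with the last trial cut at that time. The theorem follows. ∎

### B.4 Proof of Corollary 5.3

Let $h'\in\mathcal N$ be within $\varepsilon$ of $h^*$. Theorem 5.1 applies under $\mathbb P_{h'}$. The runs under $\mathbb P_{h'}$ and $\mathbb P$ can be coupled to agree for $CT(K+L)$ steps, except with probability $C\varepsilon T(K+L)$.

The Bellman equation for $h'$ gives $V_{h'}(s)\le c(s,a)+\mathbb PV_{h'}(s,a)+\varepsilon B$. Summing along $\pi^\star$ yields $V_{h'}(s_{\rm init})\le v^\star+\varepsilon BT$. This proves the first claim.

In the linear case, $\theta\mapsto\max_{s,a}\|\langle\phi(\cdot|s,a),\theta\rangle\|_1$ is a seminorm, and valid parameters lie in its unit ball. Apply the volume bound to a maximal $\varepsilon$-separated set of admissible parameters on each support of size $r$. This gives $|\mathcal N|\le(3d/\varepsilon)^r$.

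Take $\varepsilon=(\delta/(C'dKT))^3$ for a large absolute constant $C'$. By Example 3.3(a), $L=O(rd\Lambda)$. Moreover, $C\varepsilon T(K+L)\le\delta$ and $\varepsilon TK\le1$. ∎

## Appendix C: Proof of Theorem 6.1

The SSP $M_j$ satisfies Assumption 3.1. Its costs and optimal values are at most $36B_j$, and its optimal value at $s_{\rm init}$ is at most $V^\star(s_{\rm init})$. The copy at level $j$ sees a run on $M_j$, possibly stopped early.

Apply Theorem 5.1 to each copy, and apply Lemma B.2 with $i_0=1$ to the rescue trials of each level. Since $\sum_j2\delta_j\le\delta$, all their conclusions hold with probability at least $1-\delta$.

Let $J$ be the first index with $B_J\ge B_\star$, so that $B_J\le2\bar B$. Every rescue trial of level $J$ has $h^*\in\mathcal G$. By Lemma B.2(a), the algorithm never passes level $J$.

Suppose the copy at level $j$ plays $k_j$ episodes and quits in $q_j$ of them. A copy is abandoned only after it quits, so these are complete episodes of $M_j$. At most $q_j+1$ rescue trials of level $j$ succeed. By Lemma B.2, the number of rescue trials at this level is at most
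$$(L_j+1)+L_j+6(q_j+1)+6\iota_j.$$
In particular, all $K$ real episodes end.

By (2), each rescue trial costs at most $6B_j$. Their total cost is therefore at most $36B_jq_j+O(B_jL_j)$. The first term is exactly what the copy was charged for quitting. Hence the real cost paid at level $j$ is at most
$$k_jV^\star(s_{\rm init})+O\big(B_j(\sqrt{L_jK}+L_j)\big).$$
Sum over $j\le J$, using $\sum_jk_j=K$, $\sum_jB_j\le4\bar B$ and $L_j=O(\mathfrak s\bar\iota)$. ∎

## Appendix D: Proof of the Lower Bounds

We use a standard change of measure. Let $\mathbf P_0$ and $\mathbf P_j$ be the laws of the interaction, up to a stopping time, under a reference SSP and under instance $j$. The reference SSP need not belong to the class.

By the chain rule, $\mathrm{KL}(\mathbf P_0\|\mathbf P_j)$ is the $\mathbf P_0$-expected sum of the one-step divergences. By data processing, it is at least $\mathbf P_0(E)\log(1/\mathbf P_j(E))-\log2$ for every event $E$. Since $\ell>4\log2$,
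$$\mathbf P_0(E)\ge\tfrac12\ \text{ and }\ \mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le\tfrac\ell4\quad\Longrightarrow\quad\mathbf P_j(E)>\delta.\tag{6}$$
We also use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

### D.1 Proof of Theorem 7.1

Take a star of size $\mathfrak s$ and put
$$\gamma_i(h)=\frac{h(x_i)-y_i}{h_i(x_i)-y_i}.$$
Then $\gamma_i(h_i)=1$ and $\sum_j\gamma_i(h_j)^2<2$. Instance $j$ has $h^*=h_j$. Write $\lambda=\mathfrak s\ell$.

An *attempt* starts at $s_{\rm init}$ and has three parts.

1. The agent crosses a deterministic chain whose costs are at most one and sum to $B/2$.
2. It selects an index $i\le\mathfrak s$ by descending a binary tree, at no cost.
3. It follows a cost-free nearest-neighbor random walk on an integer interval, started at $0$. The upper endpoint is $g$, and the lower endpoint is $s_{\rm init}$.

The step probabilities will be affine in $\gamma_i(h^*)$, so Assumption 3.1 holds. From any state, the agent can reach $g$ at expected cost at most $V^\star(s_{\rm init})$. Hence $B_\star=V^\star(s_{\rm init})$. Below, $n$ is an integer large enough that all step probabilities lie in $[1/4,3/4]$ for all $h\in\mathcal H$.

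**Case $K\ge\lambda/200$.** Let $\epsilon=\min\{1,\sqrt{\lambda/(16K)}\}$ and $\eta=\epsilon/n$. The walk lives on $[-n,n]$ and steps up with probability $(1+\eta\gamma_i(h^*))/2$. In the reference SSP, it steps up with probability $1/2$.

Put $r=(1-\eta)/(1+\eta)\le e^{-2\eta}$. In instance $j$, an attempt with index $j$ reaches $g$ with probability $1/(1+r^n)$. So
$$V^\star(s_{\rm init})\le\tfrac B2(1+e^{-2\epsilon})\le B(1-\epsilon/4).$$

A reference walk lasts $n^2$ steps in expectation. Each step with index $i$ contributes divergence
$$-\tfrac12\log\big(1-\eta^2\gamma_i(h_j)^2\big)\le\eta^2\gamma_i(h_j)^2.$$
Summed over $j$, an attempt therefore contributes at most $2\epsilon^2$. Stop after $2K-1$ attempts, or earlier if episode $K$ ends. Then some $j$ satisfies
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le4K\epsilon^2/\mathfrak s\le\ell/4.$$

Let $E$ be the event that fewer than $K$ of these attempts reach $g$. Then $\mathbf P_0(E)=1/2$. On $E$ the learner makes at least $2K$ attempts, so
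$$R_K\ge KB\epsilon/4=\tfrac B4\min\big\{K,\sqrt{\lambda K}/4\big\}\ge\tfrac1{1000}B\big(\sqrt{\lambda K}+\lambda\big).$$
Now apply (6).

**Case $K<\lambda/200$.** Let $\eta=1/n$ and $m=\lfloor\lambda/48\rfloor$, and define $r$ as before. Choose an integer $U\ge1$ with $mr^U\le1/2$. The walk lives on $[-n,U]$ and steps up with probability $(1-\eta+2\eta\gamma_i(h^*))/2$. In the reference SSP, it steps up with probability $(1-\eta)/2$.

In instance $j$, an attempt with index $j$ fails with probability at most $r^n\le e^{-2}$. So $V^\star(s_{\rm init})\le B$.

A reference walk has drift $-\eta$. It lasts at most $n/\eta=n^2$ steps in expectation, and it reaches $g$ with probability at most $r^U$. Each step contributes divergence at most $6\eta^2\gamma_i(h_j)^2$. Stop after $m$ attempts or at the first arrival at $g$. Then some $j$ satisfies
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le12m/\mathfrak s\le\ell/4.$$

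Let $E$ be the event that all $m$ attempts fail. Then $\mathbf P_0(E)\ge1/2$. On $E$,
$$R_K\ge(m+1)B/2-KB\ge B\lambda/200\ge\tfrac1{1000}B\big(\sqrt{\lambda K}+\lambda\big).$$
Again (6) applies. ∎

### D.2 Proof of Theorem 7.4

Let $\epsilon=\sqrt{N\ell/(16K)}\le1$. The non-goal states are $1,\dots,N$, with $s_{\rm init}=1$. The action *wait* costs $1/N$, and the action *try* costs $1$.

In the reference SSP, an action of cost $c$ reaches $g$ with probability $c/B$. Otherwise it leads to a uniformly random non-goal state. Instance $j$ differs only in that *try* at state $j$ reaches $g$ with probability $(1+\epsilon)/B$. Every row is a mixture of the same two distributions, so the rank is two.

**Optimal cost.** In instance $j$, consider the policy that tries only at state $j$. From a uniformly random state, its expected cost is
$$u=B\,\frac{2-1/N}{2-1/N+\epsilon}\le B(1-\epsilon/3).$$
From any state, waiting once and then following this policy costs
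$$B-\Big(1-\frac1{NB}\Big)(B-u)\le B(1-\epsilon/4).$$
So $B_\star\le B(1-\epsilon/4)$.

**The learner's cost.** Stop when $K$ episodes are complete or the total cost reaches $BK(1-\epsilon/8)$. Let $E$ be the event that the cost reaches this threshold. The cost at stopping is at most $2BK$.

Under $\mathbf P_0$, the number of arrivals at $g$ minus $1/B$ times the total cost is a martingale. Its variance at stopping is at most $2K$. Outside $E$, its value exceeds $\epsilon K/8$. Chebyshev's inequality gives
$$\mathbf P_0(E^c)\le\frac{128}{\epsilon^2K}=\frac{2048}{N\ell}\le\frac12.$$

Each *try* at state $j$ contributes at most $2\epsilon^2/B$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_j)$, and other steps contribute nothing. There are at most $2BK$ tries in total. So some $j$ satisfies
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le4\epsilon^2K/N=\ell/4.$$
By (6), $\mathbf P_j(E)>\delta$. On $E$,
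$$R_K\ge BK\epsilon/8=B\sqrt{NK\ell}/32.\qquad∎$$
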